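\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Convergence Proof of the Inexact Alternating Direction Method of Multipliers for Constrained Parabolic Optimal Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the alternating direction method of multipliers is applied to a constrained parabolic control problem, one of its subproblems is too expensive to solve exactly. Song, Yang, Yang and Yuan proved that an inexact version with variable penalty parameters converges strongly, and that it converges linearly when the tolerances decay geometrically. In this paper we give a short and elementary proof of both statements. An inexact step is viewed as an exact step from a shifted starting point. An exact step is then shown to contract the error from every starting point, by expanding two squares and applying Young's inequality once. The argument uses no duality, operator inverse, spectral decomposition or estimate of the objective. It gives a smaller contraction factor than the original proof, and strong convergence requires only that the tolerances tend to zero.
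\end{abstract}

\section{Introduction}\label{sec:intro}
Many diffusion processes in science and engineering are steered by a distributed source whose amplitude is limited and whose support should be small; see, e.g., \cite{Troeltzsch} for background on parabolic control. The alternating direction method of multipliers (ADMM) suits such problems because it treats the state equation and the nonsmooth terms in separate subproblems \cite{GSYY,SYYY}. In computations the first subproblem is solved approximately and the penalty parameter is tuned along the way, so a convergence theory has to allow for both.

In this paper, we study the model problem of \cite{SYYY},
\begin{equation}\label{eq:obj}
\min_{u\in\mathcal C}\ \frac{\gamma_d}{2}\iint_Q|y(u)-y_d|^2\,{\rm d}x{\rm d}t+\frac12\iint_G|u|^2\,{\rm d}x{\rm d}t+\gamma_s\iint_G|u|\,{\rm d}x{\rm d}t,
\end{equation}
in which $\mathcal C=\{u\in L^2(G): a\le u\le b\ \text{a.e.}\}$ and the state $y=y(u)$ solves
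\begin{equation}\label{eq:state}
\left\{
\begin{aligned}
&\partial_t y-\nu\Delta y+a_0y=\chi_Gu &&\text{in } Q,\\
&y=0 &&\text{on }\partial\Omega\times(0,T),\\
&y(0)=\phi &&\text{in }\Omega.
\end{aligned}
\right.
\end{equation}
Here $\Omega\subset\mathbb R^d$ is a bounded domain, $\Omega_{\rm sub}\subset\Omega$ is open, $Q=\Omega\times(0,T)$ and $G=\Omega_{\rm sub}\times(0,T)$. The data satisfy $\gamma_d,\nu,T>0$, $\gamma_s\ge0$, $a\le b$, $0\le a_0\in L^\infty(Q)$, $y_d\in L^2(Q)$ and $\phi\in L^2(\Omega)$. The main result of Song, Yang, Yang and Yuan \cite[Theorems 2 and 3]{SYYY} is that their inexact ADMM for \eqref{eq:obj} converges strongly for summable tolerances and linearly for geometric ones. Three approaches to results of this kind are relevant here.

The first rests on energy inequalities. It was used for inexact steps and variable penalties by He, Liao, Han and Yang \cite{HLHY}, and for linear rates by Deng and Yin \cite{DY}; see also \cite{BM} for variable step sizes. This is the approach of \cite{SYYY}, where one proposition and four lemmas support the theorems. Two bounds on the Lagrangian gap are combined into a contraction, and every inexact iterate is compared with an auxiliary exact one. Strong convergence then comes from a separate boundedness and summation argument.

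The second identifies ADMM with Douglas--Rachford splitting for the dual problem \cite{EB} and estimates reflected resolvents. It goes back to Lions and Mercier \cite{LM}. For a constant penalty, Giselsson and Boyd \cite{GB} obtained in this way the tight factor in the Douglas--Rachford variable, which is smaller than the factor derived below. However, the fixed point in that variable moves with the penalty, and variable penalties call for further analysis \cite{LT,AST}. For example, the linear rate in \cite[Theorem 3.7]{AST} assumes that the step sizes themselves converge linearly.

The third approach is spectral. It gives the shortest earlier argument that we know, and the one closest to ours. For exact ADMM on finite-dimensional box-constrained quadratic programs, Zaupa and Johansson \cite[Theorems 4.2--4.4]{ZJ} invert the shifted Hessian, use the firm nonexpansiveness of the projection, diagonalize, and maximize the resulting singular values over the spectrum. They then estimate the effect of a change of penalty on the norm. Their proof relies on the objective being quadratic, and it can be carried over to \eqref{eq:obj} by means of the spectral theorem.

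Our aim is to prove the results of \cite{SYYY} in full with fewer tools than any of these approaches. Our first step is to remove the inexactness: the residual of the first subproblem amounts to a shift of the previous iterate, so no auxiliary solution has to be estimated. This is the ADMM form of a device that Rockafellar \cite{Rockafellar} used for the proximal point method. Our second step is to read an exact iteration backwards, expressing the old error through the new iterate. In this direction nothing has to be inverted, and one Young inequality takes the place of the spectral computation in \cite{ZJ}. The other ingredients are known. As in \cite{ZJ}, we use Minty's inequality \cite{Minty} for the new iterate and the standard comparison of weighted norms, and \eqref{eq:angle} below is a variant of the reflection estimates in \cite{LM,GB}. All of these are proved where they occur.

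The paper proceeds as follows. Section~\ref{sec:framework} recalls the algorithm, Section~\ref{sec:analysis} contains the proof, and Section~\ref{sec:conclusion} concludes. Theorems~\ref{thm:exact}--\ref{thm:linear} are numbered like their counterparts in \cite{SYYY}. Since the algorithm is unchanged, we refer to that paper for numerical experiments.

\section{Algorithmic framework}\label{sec:framework}
In this section, we fix the notation and state the exact and inexact iterations of \cite{SYYY}.

Let $U=L^2(G)$ and $Y=L^2(Q)$, with inner products $\langle\cdot,\cdot\rangle$ and norms $\|\cdot\|$. The solution of \eqref{eq:state} has the form $S(u)=\bar Su+S(0)$, where $\bar S:U\to Y$ is linear and bounded \cite{Troeltzsch}. Nothing else about the state equation will be needed. Problem \eqref{eq:obj} is equivalent to
\begin{equation}\label{eq:split}
\min_{u,z\in U}\ J(u)+R(z)\quad\text{subject to}\quad u=z,
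\end{equation}
where
\[
J(u)=\frac{\gamma_d}{2}\|S(u)-y_d\|^2+\frac12\|u\|^2,\qquad R(z)=\gamma_s\|z\|_{L^1(G)}+I_{\mathcal C}(z),
\]
and $I_{\mathcal C}$ equals $0$ on $\mathcal C$ and $+\infty$ elsewhere. The functional $R$ is proper, convex and lower semicontinuous, and $J$ has the gradient $DJ(u)=u+\gamma_d\bar S^*(S(u)-y_d)$.

Given a penalty $\beta_k>0$ and an arbitrary pair $(z,\lambda)\in U\times U$, the \emph{exact ADMM step} produces the triple $(u^+,z^+,\lambda^+)$ defined by
\begin{subequations}\label{eq:exact}
\begin{align}
&DJ(u^+)-\lambda+\beta_k(u^+-z)=0,\label{eq:exact-u}\\
&z^+=P_{\mathcal C}\big(S_{\gamma_s/\beta_k}(u^+-\beta_k^{-1}\lambda)\big),\label{eq:exact-z}\\
&\lambda^+=\lambda-\beta_k(u^+-z^+).\label{eq:exact-l}
\end{align}
\end{subequations}
Equation \eqref{eq:exact-u} characterizes the minimizer of the strongly convex functional $J(u)-\langle\lambda,u\rangle+\frac{\beta_k}{2}\|u-z\|^2$. The maps $P_{\mathcal C}(r)=\min\{b,\max\{a,r\}\}$ and $S_\tau(r)=\operatorname{sign}(r)\max\{|r|-\tau,0\}$ act pointwise.

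The inexact method allows a residual in \eqref{eq:exact-u}. Put
\begin{equation}\label{eq:sigma}
\sigma_k(u)=DJ(u)-\lambda^k+\beta_k(u-z^k).
\end{equation}
Starting from any $(z^0,\lambda^0)\in U\times U$, and with tolerances $\theta_k\ge0$, the \emph{inexact ADMM} reads
\begin{subequations}\label{eq:inexact}
\begin{align}
&\text{choose }u^{k+1}\in U\text{ with }\|\sigma_k(u^{k+1})\|\le\theta_k,\label{eq:inexact-u}\\
&z^{k+1}=P_{\mathcal C}\big(S_{\gamma_s/\beta_k}(u^{k+1}-\beta_k^{-1}\lambda^k)\big),\label{eq:inexact-z}\\
&\lambda^{k+1}=\lambda^k-\beta_k(u^{k+1}-z^{k+1}).\label{eq:inexact-l}
\end{align}
\end{subequations}

\section{Convergence analysis}\label{sec:analysis}
In this section, we reduce \eqref{eq:inexact} to \eqref{eq:exact}, prove that \eqref{eq:exact} contracts the error, and deduce both convergence theorems from the resulting bound.

\subsection{Preliminaries}
The hypotheses of \cite{SYYY} are the following.

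\begin{assumption}\label{ass:beta}
We have $\beta_0>0$ and $(1+\eta_k)^{-1}\beta_k\le\beta_{k+1}\le(1+\eta_k)\beta_k$ for all $k\ge0$, where $\eta_k\ge0$ and $\sum_{k\ge0}\eta_k<\infty$.
\end{assumption}

\begin{assumption}\label{ass:theta}
The tolerances are summable: $\sum_{k\ge0}\theta_k<\infty$.
\end{assumption}

We write $\omega=(u,z,\lambda)$, $v=(z,\lambda)$ and
\[
\|v\|_{M_k}^2=\beta_k\|z\|^2+\beta_k^{-1}\|\lambda\|^2.
\]
By Assumption~\ref{ass:beta}, the product $\Pi=\prod_{k\ge0}(1+\eta_k)$ is finite, and
\begin{equation}\label{eq:metric}
\underline\beta:=\beta_0/\Pi\le\beta_k\le\Pi\beta_0=:\overline\beta,\qquad
\|v\|_{M_{k+1}}^2\le(1+\eta_k)\|v\|_{M_k}^2.
\end{equation}

Next, let $L=1+\gamma_d\|\bar S\|^2$. For $e=u_1-u_2$ and $g=DJ(u_1)-DJ(u_2)$, we have
\begin{equation}\label{eq:J}
\|e\|^2\le\langle g,e\rangle,\qquad \|g\|^2\le L\langle g,e\rangle.
\end{equation}
Indeed, $g=F^*Fe$, where $Fe=(e,\sqrt{\gamma_d}\,\bar Se)\in U\times Y$ and $\|F\|^2=L$. Hence $\langle g,e\rangle=\|Fe\|^2\ge\|e\|^2$ and $\|g\|^2\le L\|Fe\|^2$.

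The functional $J+R$ is proper, lower semicontinuous and strongly convex. It therefore has a unique minimizer $u^*$, characterized by $-DJ(u^*)\in\partial R(u^*)$ \cite{BC}. Thus the primal-dual solution $\omega^*$ of \eqref{eq:split} is unique and satisfies
\begin{equation}\label{eq:kkt}
z^*=u^*,\qquad \lambda^*=DJ(u^*),\qquad -\lambda^*\in\partial R(z^*).
\end{equation}
The output of a step satisfies the same inclusion. To see this, note that a convex function on $\mathbb R$ is minimized over $[a,b]$ by clipping its unconstrained minimizer. So the point $z^+$ in \eqref{eq:exact-z} minimizes $\zeta\mapsto R(\zeta)+\frac{\beta_k}{2}\|\zeta-u^++\beta_k^{-1}\lambda\|^2$, and by \eqref{eq:exact-l} this means $-\lambda^+\in\partial R(z^+)$. Since $\partial R$ is monotone,
\begin{equation}\label{eq:R}
\langle z^+-z^*,\lambda^+-\lambda^*\rangle\le0.
\end{equation}

Finally, $z$ enters \eqref{eq:exact} only through \eqref{eq:exact-u}, and so it can absorb the residual.

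\begin{proposition}\label{prop:shift}
The iterate $\omega^{k+1}$ of \eqref{eq:inexact} is the result of the exact step \eqref{eq:exact} from the pair
\[
\check v^k=\big(z^k+\beta_k^{-1}\sigma_k(u^{k+1}),\ \lambda^k\big),
\]
and $\|\check v^k-v^k\|_{M_k}\le\beta_k^{-1/2}\theta_k$.
\end{proposition}

\begin{proof}
For this pair, \eqref{eq:exact-u} is the definition \eqref{eq:sigma} of $\sigma_k(u^{k+1})$, while \eqref{eq:exact-z} and \eqref{eq:exact-l} are \eqref{eq:inexact-z} and \eqref{eq:inexact-l}. The bound follows from \eqref{eq:inexact-u}.
\end{proof}

\subsection{Properties of exact framework (\ref{eq:exact})}
The shifted pair $\check v^k$ need not satisfy $-\lambda\in\partial R(z)$, or even $z\in\mathcal C$. We therefore need a contraction that assumes nothing about the starting pair. Set
\begin{equation}\label{eq:rho}
\delta=\frac{2}{\overline\beta+L/\underline\beta},\qquad \rho=\frac1{\sqrt{1+\delta}}<1.
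\end{equation}
Note that $0<\delta\le1$, because $\overline\beta+L/\underline\beta\ge\underline\beta+1/\underline\beta\ge2$.

\begin{theorem}\label{thm:exact}
Under Assumption~\ref{ass:beta}, for every $k\ge0$ and every $v\in U\times U$, the exact step \eqref{eq:exact} satisfies
\[
\|v^+-v^*\|_{M_k}\le\rho\,\|v-v^*\|_{M_k}.
\]
\end{theorem}

\begin{proof}
Write $\beta=\beta_k$ and
\[
h=\beta(u^+-u^*),\qquad g=DJ(u^+)-DJ(u^*),\qquad \xi=\beta(z^+-z^*)-(\lambda^+-\lambda^*).
\]
With $s^2=\|h\|^2+\|g\|^2$, the inequalities \eqref{eq:J} give $s^2\le(\beta+L/\beta)\langle g,h\rangle\le2\delta^{-1}\langle g,h\rangle$, that is,
\begin{equation}\label{eq:angle}
\|h-g\|^2\le(1-\delta)s^2.
\end{equation}
By \eqref{eq:kkt}, equation \eqref{eq:exact-l} reads $\lambda-\lambda^*=h-\xi$, and then \eqref{eq:exact-u} reads $\beta(z-z^*)=g+\xi$. Therefore
\[
\beta\|v-v^*\|_{M_k}^2=\|g+\xi\|^2+\|h-\xi\|^2=s^2-2\langle\xi,h-g\rangle+2\|\xi\|^2\ge(1+\delta)\|\xi\|^2,
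\]
because $2\langle\xi,h-g\rangle\le2s\sqrt{1-\delta}\,\|\xi\|\le s^2+(1-\delta)\|\xi\|^2$ by \eqref{eq:angle} and Young's inequality. It remains to note that $\|\xi\|^2\ge\beta\|v^+-v^*\|_{M_k}^2$ by \eqref{eq:R}.
\end{proof}

The factor $q_1$ constructed in \cite[Theorem 1]{SYYY} depends on two parameters $\epsilon_1,\epsilon_2\in(0,1)$ and on the bounds for $\beta_k$. It is given by the first equality in
\begin{equation}\label{eq:q1}
q_1^{-2}-1=\left(\frac{\overline\beta^{\,2}}{(1-\epsilon_2)\underline\beta}+\frac{L}{(1-\epsilon_1)\underline\beta}\right)^{-1}<\frac1{\overline\beta+L/\underline\beta}=\frac\delta2.
\end{equation}
Since $\rho^{-2}-1=\delta$, we have $\rho<q_1$ for every choice of $\epsilon_1$ and $\epsilon_2$.

\begin{remark}
For a constant penalty, \eqref{eq:rho} is the constant of Deng and Yin \cite{DY}. The same proof also recovers the sharper constant of \cite[Theorem 4.2]{ZJ}. Let $\kappa=\max\{\overline\beta,L/\underline\beta\}$ and $B=\beta^{-1}F^*F$, so that $g=Bh$. The operators $B-\kappa^{-1}I$ and $\kappa I-B$ are self-adjoint, nonnegative and commute. Their product is thus nonnegative, which says that $s^2\le(\kappa+\kappa^{-1})\langle g,h\rangle$. One may then take $\delta=2/(\kappa+\kappa^{-1})$ and $\rho=\sqrt{1+\kappa^2}/(1+\kappa)$. This refinement is not used below.
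\end{remark}

\subsection{Convergence of inexact framework (\ref{eq:inexact})}
Strong convergence and the linear rate are both read off from the following estimate.

\begin{lemma}\label{lem:bound}
Let $\{\omega^k\}$ be generated by \eqref{eq:inexact}, and put $E_k=\|v^k-v^*\|_{M_k}$. Under Assumption~\ref{ass:beta}, for all $k\ge0$,
\begin{equation}\label{eq:bound}
E_{k+1}\le\sqrt\Pi\,\Big(\rho^{k+1}E_0+\underline\beta^{-1/2}\sum_{j=0}^k\rho^{j}\theta_{k-j}\Big).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:metric}, Proposition~\ref{prop:shift} and Theorem~\ref{thm:exact},
\[
E_{k+1}\le\sqrt{1+\eta_k}\;\rho\,\|\check v^k-v^*\|_{M_k}\le\sqrt{1+\eta_k}\,\big(\rho E_k+\underline\beta^{-1/2}\theta_k\big).
\]
Iterate this inequality, and bound each product of the factors $\sqrt{1+\eta_i}$ by $\sqrt\Pi$.
\end{proof}

\begin{theorem}\label{thm:strong}
Let $\{\omega^k\}$ be generated by \eqref{eq:inexact}. Suppose that Assumption~\ref{ass:beta} holds and that $\theta_k\to0$, as is the case under Assumption~\ref{ass:theta}. Then
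\[
\lim_{k\to\infty}\|\omega^{k+1}-\omega^*\|=0.
\]
\end{theorem}

\begin{proof}
For fixed $j$, the term $\rho^j\theta_{k-j}$ in \eqref{eq:bound} tends to zero as $k\to\infty$, and it is at most $\rho^j\sup_i\theta_i$. By dominated convergence, $E_k\to0$. As $\underline\beta\le\beta_k\le\overline\beta$, it follows that $z^k\to z^*$ and $\lambda^k\to\lambda^*$ in norm. Then \eqref{eq:inexact-l} gives
\begin{equation}\label{eq:u}
u^{k+1}=z^{k+1}+\beta_k^{-1}(\lambda^k-\lambda^{k+1}),
\end{equation}
which tends in norm to $z^*=u^*$.
\end{proof}

For geometric tolerances, the sum in \eqref{eq:bound} can be evaluated.

\begin{theorem}\label{thm:linear}
Let $q_1\in[\rho,1)$; by \eqref{eq:q1}, this includes the factor $q_1$ of \cite{SYYY}. Let $\{\omega^k\}$ be generated by \eqref{eq:inexact} with $\theta_k=q_2^k$, where $q_2\in(0,1)$ and $q_2\ne q_1$. Under Assumption~\ref{ass:beta}, with $q=\max\{q_1,q_2\}$, we have for all $k\ge0$
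\[
\|v^{k+1}-v^*\|_{M_{k+1}}\le Cq^{k+1},\qquad
C=\sqrt\Pi\,\Big(\|v^0-v^*\|_{M_0}+\frac{\underline\beta^{-1/2}}{|q_1-q_2|}\Big).
\]
\end{theorem}

\begin{proof}
In \eqref{eq:bound}, use $\rho\le q_1\le q$ and
\[
\sum_{j=0}^kq_1^jq_2^{k-j}=\frac{q_1^{k+1}-q_2^{k+1}}{q_1-q_2}\le\frac{q^{k+1}}{|q_1-q_2|}.\qedhere
\]
\end{proof}

\begin{remark}
The experiments in \cite{SYYY} also use algebraically decaying tolerances, for which no rate is stated there. Suppose that $\theta_k\le c(k+1)^{-\alpha}$ with $\alpha>0$. Since $k+1\le(j+1)(k-j+1)$ for $0\le j\le k$, the sum in \eqref{eq:bound} is at most $c(k+1)^{-\alpha}\sum_{j\ge0}(j+1)^\alpha\rho^j$. Together with \eqref{eq:u}, this gives $\|\omega^k-\omega^*\|=O(k^{-\alpha})$.
\end{remark}

\section{Conclusions}\label{sec:conclusion}
We have reproved the strong convergence and the linear rate of the inexact ADMM of \cite{SYYY}, for arbitrary starting points, with a smaller contraction factor and without summability of the tolerances. The residual is absorbed into the previous iterate, and the contraction of a step follows from one expansion and Young's inequality. The objective enters the estimates only through \eqref{eq:J} and \eqref{eq:R}. Hence the proof applies without change to any differentiable $J$ satisfying \eqref{eq:J}, quadratic or not, and to any proper lower semicontinuous convex $R$ whose proximal map is used in the $z$-update.

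\end{document}
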